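\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bp}{\bs{p}}
\newcommand{\sss}{\bs{s}}
\newcommand{\beps}{\bs{\epsilon}}
\newcommand{\bzero}{\bs{0}}
\newcommand{\hg}{\widehat{\bs{g}}}
\newcommand{\hh}{\widehat{\bs{h}}}
\newcommand{\hw}{\widehat{\bs{w}}}
\newcommand{\ip}[1]{\langle\by,#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem*{definition*}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On Sidi's Theorem for a Vectorized Generalized Richardson
Extrapolation Process: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Suppose that a sequence $\{\bx_m\}$ in an inner product space has the expansion
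$$\bx_m\sim\sss+\sum^\infty_{i=1}\alpha_i\bg_i(m)\quad\text{as $m\to\infty$}$$
in a known asymptotic scale $\{\bg_i(m)\}^\infty_{i=1}$, and let $\sss_{n,k}$
be the approximations to $\sss$ given by the vector E-algorithm, a vectorized
generalized Richardson extrapolation process. Sidi obtained the complete
asymptotic expansion of $\sss_{n,k}-\sss$ as $n\to\infty$ and classified the
resulting acceleration. We give a short proof of his theorem. It replaces the
asymptotic analysis of determinants by one observation: the process is a
weighted sum with vector-valued weights, and these weights converge to the
coefficients of an interpolation polynomial. By counting the zeros of a related
polynomial, we also find that the degenerate cases which the theorem treats
separately never occur. Hence all of its conditional conclusions hold
unconditionally.
\end{abstract}

\vspace{0.5cm}\noindent{\bf Mathematics Subject Classification 2020:}
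65B05; 65B10; 40A05; 40A25.

\vspace{0.5cm}\noindent{\bf Keywords and expressions:}
vector E-algorithm; generalized Richardson extrapolation; convergence
acceleration; polynomial interpolation.

\newpage

\section{Introduction}

Let $\mathbb{X}$ be a real or complex inner product space of any dimension. We
take the inner product $\langle\cdot\,,\cdot\rangle$ to be linear in its second
argument, and we write $\|\cdot\|$ for its norm.

We are given sequences $\bg_i\equiv\{\bg_i(m)\}^\infty_{m=0}$ in $\mathbb{X}$
that form an asymptotic scale,
\begin{equation}\label{scale}
\lim_{m\to\infty}\frac{\|\bg_{i+1}(m)\|}{\|\bg_i(m)\|}=0,\quad i=1,2,\ldots,
\end{equation}
and a sequence $\bx\equiv\{\bx_m\}$ such that, for every $r\geq1$,
\begin{equation}\label{exp}
\bx_m=\sss+\sum^r_{i=1}\alpha_i\bg_i(m)+\beps_r(m),\quad
\|\beps_r(m)\|=o(\|\bg_r(m)\|)\quad\text{as $m\to\infty$}.
\end{equation}
The scalars $\alpha_i$ are unknown, and any of them may vanish. The aim is to
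approximate $\sss$, the limit or antilimit of $\{\bx_m\}$.

The {\em vector E-algorithm} of Brezinski \cite{B} does this as follows; see
also Brezinski and Redivo Zaglia \cite[Chapter 4]{BR}. Fix a nonzero vector
$\by\in\mathbb{X}$. For any sequence $\bv\equiv\{\bv_m\}$ in $\mathbb{X}$, write
$\Delta\bv_m=\bv_{m+1}-\bv_m$, and abbreviate
$$d_i(m)=\ip{\Delta\bg_i(m)}.$$
Solve the equations
\begin{equation}\label{system}
\sum^k_{i=1}\widetilde{\alpha}_i\,d_i(n+j)=\ip{\Delta\bv_{n+j}},
\quad j=0,1,\ldots,k-1,
\end{equation}
for the scalars $\widetilde{\alpha}_i$, and put
\begin{equation}\label{def}
f_{n,k}(\bv)=\bv_n-\sum^k_{i=1}\widetilde{\alpha}_i\bg_i(n).
\end{equation}
The approximations to $\sss$ are $\sss_{n,k}=f_{n,k}(\bx)$. We say that
$f_{n,k}$ exists if the matrix of \eqref{system} is nonsingular. Denoting the
determinant of this matrix by $D_{n,k}$, one gets from Cramer's rule the
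equivalent definition used by Sidi \cite{S17},
\begin{equation}\label{det}
f_{n,k}(\bv)=\frac{N_{n,k}(\bv)}{D_{n,k}},\quad
N_{n,k}(\bv)=\begin{vmatrix}
\bv_n&\ip{\Delta\bv_n}&\cdots&\ip{\Delta\bv_{n+k-1}}\\
\bg_1(n)&d_1(n)&\cdots&d_1(n+k-1)\\
\vdots&\vdots&&\vdots\\
\bg_k(n)&d_k(n)&\cdots&d_k(n+k-1)\end{vmatrix}.
\end{equation}
Here and below, a determinant with vectors in its first column stands for its
expansion along that column. We shall have no need of \eqref{det}, nor of the
recursions in \cite{B} and in Ford and Sidi \cite{FS} by which the $\sss_{n,k}$
are computed.

We allow $k=0$, with the usual conventions on empty sums and products, so that
$\sss_{n,0}=\bx_n$. For fixed $k$, the sequence $\{\sss_{n,k}\}^\infty_{n=0}$ is
called a {\em row} of the extrapolation table.

\section{A convergence theory}

Early results on the rows are due to Wimp \cite[Chapter 10]{W} and Matos
\cite{M}; see \cite{S17} for a discussion. Under different conditions, Sidi
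\cite[Theorem 1]{S17} found the complete asymptotic expansion of each row and
the rate of acceleration. His proof, which is the only one known to us, studies
the determinants in \eqref{det}. His sharpest conclusions carry the proviso that
certain vectors $\hh_{k,i}$, defined in \eqref{hdef} below, are nonzero.
Theorem~\ref{main} is Sidi's theorem, with its five parts in their original
order and with two changes:
\begin{enumerate}
\item $\hh_{k,i}\neq\bzero$ is now a conclusion, so the provisos disappear;
\item three hypotheses are omitted, namely, $|b_1|>|b_2|>\cdots$,
$\lim_{i\to\infty}b_i=0$, and $\hg_i\neq\bzero$, in the notation of the theorem.
\end{enumerate}

The idea of our proof is to solve the transpose of \eqref{system}, whose
solution does not depend on $\bv$. This device comes from the stability theory
of the scalar process, in which the approximations are written as weighted sums
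and the weights are shown to converge; see Sidi \cite{S90} and
\cite[Chapter 3]{S03}. We use it with vector-valued weights and make it the
basis of the whole argument. The elementary part 1 is proved essentially as in
\cite{S17}. The scaling that produces a Vandermonde matrix is also taken from
\cite{S17}, whose technique goes back to \cite{W} and \cite{S90}.

We use the following terminology; compare Temme \cite[Chapter 1]{T}.

\begin{definition*}
For sequences of scalars or vectors, $u_n=O(v_n)$ and $u_n=o(v_n)$ refer to
absolute values or norms, and $u_n\sim v_n$ means $u_n-v_n=o(v_n)$. A formal
series $\sum_{i\geq i_0}a_i\phi_i(n)$ is a {\em generalized asymptotic
expansion} of $u_n$ with respect to an asymptotic scale $\{\psi_i(n)\}$ if
$$u_n-\sum^r_{i=i_0}a_i\phi_i(n)=o(\psi_r(n))\quad\text{for all $r\geq i_0$}.$$
It is a {\em regular} asymptotic expansion if one can take $\psi_i=\phi_i$.
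\end{definition*}

All limits and order relations below are for $n\to\infty$, with the other
indices fixed.

\begin{theorem}\label{main}
Assume \eqref{scale} and \eqref{exp}. Suppose that the limits
\begin{equation}\label{hyp}
b_i=\lim_{n\to\infty}\frac{\ip{\bg_i(n+1)}}{\ip{\bg_i(n)}},\qquad
\hg_i=\lim_{n\to\infty}\frac{\bg_i(n)}{d_i(n)},\qquad i=1,2,\ldots,
\end{equation}
exist, and that the $b_i$ are distinct and different from $1$. For $k\geq0$ and
$i\geq k+1$, put $V_k=\prod_{1\leq j<l\leq k}(b_l-b_j)$ and
\begin{equation}\label{hdef}
\hh_{k,i}=\begin{vmatrix}
\hg_i&1&b_i&\cdots&b_i^{k-1}\\
\hg_1&1&b_1&\cdots&b_1^{k-1}\\
\vdots&\vdots&\vdots&&\vdots\\
\hg_k&1&b_k&\cdots&b_k^{k-1}\end{vmatrix}.
\end{equation}
Then, for every $k\geq0$, we have the following.
\begin{enumerate}
\item For all $i\geq1$, the vector $\hg_i$ is nonzero, and
\begin{equation}\label{t1}
\frac{d_i(n+1)}{d_i(n)}\to b_i,\qquad \frac{d_{i+1}(n)}{d_i(n)}\to0.
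\end{equation}

\item There is an integer $n_0$ such that $f_{n,k}(\bv)$ exists for all
$n\geq n_0$ and all sequences $\bv$.

\item
\begin{enumerate}
\item If $1\leq i\leq k$, then $f_{n,k}(\bg_i)=\bzero$. If $i\geq k+1$, then
\begin{gather}
\frac{f_{n,k}(\bg_i)}{d_i(n)}\to\frac{\hh_{k,i}}{V_k}\neq\bzero,\label{t3a}\\
\|f_{n,k}(\bg_i)\|\sim C_{k,i}\|\bg_i(n)\|,\quad\text{where}\quad
C_{k,i}=\frac{\|\hh_{k,i}\|}{|V_k|\,\|\hg_i\|}>0.\label{t3n}
\end{gather}
\item The $f_{n,k}(\bg_i)$ with $i\geq k+1$ form an asymptotic scale, in both
the generalized and the regular sense:
\begin{equation}\label{t3b}
\frac{\|f_{n,k}(\bg_{i+1})\|}{\|\bg_i(n)\|}\to0,\qquad
\frac{\|f_{n,k}(\bg_{i+1})\|}{\|f_{n,k}(\bg_i)\|}\to0.
\end{equation}
\end{enumerate}

\item For every $r\geq1$,
\begin{equation}\label{t4}
\sss_{n,k}-\sss-\sum^r_{i=k+1}\alpha_if_{n,k}(\bg_i)=o(\bg_r(n)).
\end{equation}
For $r\geq k+1$, the left-hand side is also $o(f_{n,k}(\bg_r))$. Thus
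$\sum^\infty_{i=k+1}\alpha_if_{n,k}(\bg_i)$ is a generalized asymptotic
expansion of $\sss_{n,k}-\sss$ with respect to $\{\bg_i(n)\}$, and a regular one
as well.

\item Suppose that $\mu\geq1$ is the smallest positive integer with
$\alpha_{k+\mu}\neq0$.\footnote{The statement in \cite{S17} speaks of the first
nonzero $\alpha_{k+i}$ with $i\geq k+1$. The proof given there shows that
$i\geq1$ is meant.}
\begin{enumerate}
\item For all $j\geq0$,
\begin{equation}\label{t5a}
\sss_{n,k+j}-\sss=O(\bg_{k+\mu}(n)).
\end{equation}
\item For $0\leq j\leq\mu-1$,
\begin{equation}\label{t5b}
\begin{gathered}
\sss_{n,k+j}-\sss\sim\alpha_{k+\mu}f_{n,k+j}(\bg_{k+\mu}),\\
\|\sss_{n,k+j}-\sss\|\sim|\alpha_{k+\mu}|\,C_{k+j,k+\mu}\,\|\bg_{k+\mu}(n)\|.
\end{gathered}
\end{equation}
\item If $k\geq1$ and $\alpha_k\neq0$, then, for all $j\geq0$,
\begin{equation}\label{t5c}
\frac{\|\sss_{n,k+j}-\sss\|}{\|\sss_{n,k-1}-\sss\|}
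=O\bigg(\frac{\|\bg_{k+\mu}(n)\|}{\|\bg_k(n)\|}\bigg)=o(1).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:}
The first limit in \eqref{hyp} and $b_i\neq1$ give
$d_i(n)\sim(b_i-1)\ip{\bg_i(n)}$. Hence $d_i(n)\neq0$ for large $n$, and
\begin{equation}\label{shift}
\frac{d_i(n+j)}{d_i(n)}\to b_i^j\quad(j\geq0),\qquad
\ip{\hg_i}=\frac{1}{b_i-1}.
\end{equation}
In particular $\hg_i\neq\bzero$, so the second limit in \eqref{hyp} gives
\begin{equation}\label{norm}
\|\bg_i(n)\|\sim\|\hg_i\|\,|d_i(n)|.
\end{equation}
Together with \eqref{scale}, this shows that $d_{i+1}(n)/d_i(n)\to0$.
\medskip

\noindent{\em Proof of part 2:}
Consider the following equations for $k$ vectors
$\bw_0(n),\ldots,\bw_{k-1}(n)$, which we call the {\em weights}:
\begin{equation}\label{dual}
\sum^{k-1}_{j=0}\frac{d_i(n+j)}{d_i(n)}\,\bw_j(n)=\frac{\bg_i(n)}{d_i(n)},
\quad i=1,\ldots,k.
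\end{equation}
By \eqref{shift}, the matrix of this system tends to the Vandermonde matrix
$[b_i^j]$, whose determinant is $V_k\neq0$. It is therefore invertible for all
$n$ from some $n_0$ on, and its inverse converges. Up to the nonzero row factors
$1/d_i(n)$, it is the transpose of the matrix of \eqref{system}. This proves
part 2.

We record two consequences, from which the rest of the theorem will follow.
First, multiply \eqref{dual} by $\widetilde{\alpha}_id_i(n)$, sum over $i$, and
use \eqref{system}. This turns \eqref{def} into
\begin{equation}\label{key}
f_{n,k}(\bv)=\bv_n-\sum^{k-1}_{j=0}\ip{\Delta\bv_{n+j}}\,\bw_j(n).
\end{equation}
Second, the right-hand sides of \eqref{dual} tend to the $\hg_i$, so each weight
$\bw_j(n)$ tends to a limit $\hw_j$. In the limit, \eqref{dual} reads
\begin{equation}\label{interp}
\bp(b_i)=\hg_i,\quad i=1,\ldots,k,\qquad\text{where}\quad
\bp(z)=\sum^{k-1}_{j=0}z^j\hw_j.
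\end{equation}

\noindent{\em Proof of part 3:}
For every $i$, \eqref{key} and \eqref{shift} give
$$\frac{f_{n,k}(\bg_i)}{d_i(n)}
=\frac{\bg_i(n)}{d_i(n)}-\sum^{k-1}_{j=0}\frac{d_i(n+j)}{d_i(n)}\,\bw_j(n)
\to\hg_i-\bp(b_i).$$
If $i\leq k$, the middle expression is $\bzero$ by \eqref{dual}. Let
$i\geq k+1$. In \eqref{hdef}, subtract from the first column $\hw_j$ times the
column of $j$th powers, for $j=0,\ldots,k-1$. This does not change the
determinant, and by \eqref{interp} the new first column is
$(\hg_i-\bp(b_i),\bzero,\ldots,\bzero)^T$. Hence
$\hg_i-\bp(b_i)=\hh_{k,i}/V_k$.

To see that this vector is nonzero, consider the scalar polynomial
$$q(z)=1-(z-1)\ip{\bp(z)}.$$
It has degree at most $k$, and $q(1)=1$. By the second relation in
\eqref{shift},
\begin{equation}\label{q}
q(b_l)=(b_l-1)\ip{\hg_l-\bp(b_l)},\quad l=1,2,\ldots\ .
\end{equation}
So $q$ vanishes at the $k$ distinct points $b_1,\ldots,b_k$, and it can have no
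other zero. Thus $q(b_i)\neq0$, and $\hg_i-\bp(b_i)\neq\bzero$.

This proves \eqref{t3a}. Taking norms and using \eqref{norm} gives \eqref{t3n},
and \eqref{t3n} with \eqref{scale} gives \eqref{t3b}.
\medskip

\noindent{\em Proof of part 4:}
By \eqref{key}, the map $f_{n,k}$ is linear and sends the constant sequence
$\{\sss\}$ to $\sss$; by part 3, it annihilates $\bg_1,\ldots,\bg_k$. Applying
it to \eqref{exp}, we see that the left-hand side of \eqref{t4} is
$f_{n,k}(\beps_r)$. For each $j\geq0$, \eqref{norm} and \eqref{shift} give
$\bg_r(n+j)=O(\bg_r(n))$, so that $\beps_r(n+j)=o(\bg_r(n))$. Since the weights
are bounded, \eqref{key} and the Cauchy--Schwarz inequality yield
$$f_{n,k}(\beps_r)=O\Big(\max_{0\leq j\leq k}\|\beps_r(n+j)\|\Big)
=o(\bg_r(n)).$$
If $r\geq k+1$, this is $o(f_{n,k}(\bg_r))$ by \eqref{t3n}.
\medskip

\noindent{\em Proof of part 5:}
Use \eqref{t4} with $r=k+\mu$ in row $k+j$. As
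$\alpha_{k+1}=\cdots=\alpha_{k+\mu-1}=0$, we obtain
$$\sss_{n,k+j}-\sss=\alpha_{k+\mu}f_{n,k+j}(\bg_{k+\mu})+o(\bg_{k+\mu}(n)),
\quad j\geq0.$$
By part 3, the first term on the right is $\bzero$ if $j\geq\mu$, while for
$j\leq\mu-1$ its norm is asymptotic to
$|\alpha_{k+\mu}|\,C_{k+j,k+\mu}\|\bg_{k+\mu}(n)\|$, with a positive constant.
This proves (a) and (b). If $\alpha_k\neq0$, then (b), with $(k-1,1,0)$ in place
of $(k,\mu,j)$, gives
$$\|\sss_{n,k-1}-\sss\|\sim|\alpha_k|\,C_{k-1,k}\,\|\bg_k(n)\|.$$
Dividing \eqref{t5a} by this and using \eqref{scale}, we obtain (c).
\end{proof}

\section{Remarks on the convergence theory}

\begin{enumerate}
\item
Theorem~\ref{main} contains every assertion of \cite[Theorem 1]{S17}, part by
part. The assertions made there under a proviso $\hh_{k,i}\neq\bzero$ appear
here without it. Those made for $\hh_{k,i}=\bzero$ concern a case that is empty
by \eqref{t3a}. The estimates \eqref{t5a} and \eqref{t5c} are stated there for
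$0\leq j\leq k+\mu-1$, and here for all $j\geq0$.

\item
The proof is shorter than that of \cite{S17} for two reasons. First, in
\cite{S17} the three determinants $D_{n,k}$, $N_{n,k}(\bg_i)$, and
$N_{n,k}(\beps_r)$ are rescaled and analyzed one after another, and their
quotients are then formed. Here we pass to the limit in the single system
\eqref{dual}, after which both the terms of the expansion and its remainder are
read off from \eqref{key}. Second, the identity $\ip{\hg_i}=1/(b_i-1)$, which is
not used in \cite{S17}, removes the case distinctions from parts 3--5. Beyond
the rules for limits and determinants, we have used only the Vandermonde
formula, the continuity of matrix inversion, the Cauchy--Schwarz inequality, and
the bound on the number of zeros of a polynomial.

\item
In \cite[Section 3, Remarks 4 and 5]{S17}, the vanishing of $\hh_{k,i}$ is left
as a possibility, and the expansion is shown to be regular when all the $\hg_i$
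are linearly independent. That requires $\mathbb{X}$ to be infinite dimensional.
By part 4, the expansion is always regular, in finite dimensions too.

\item
The zeros of $q$ and the value $q(1)=1$ determine $q$:
$$q(z)=\prod^k_{j=1}\frac{z-b_j}{1-b_j}.$$
This is the polynomial that governs the scalar process in \cite{S90} and
\cite[Chapter 3]{S03}. Its appearance is natural, because $\ip{\sss_{n,k}}$ is
the result of applying the scalar process to $\ip{\bx_m}$, with the
$\ip{\bg_i(m)}$ as the scale. From \eqref{q}, \eqref{shift}, and the
Cauchy--Schwarz inequality, we obtain the explicit bound
$$C_{k,i}\geq\frac{|\ip{\hg_i}|}{\|\by\|\,\|\hg_i\|}
\prod^k_{j=1}\bigg|\frac{b_i-b_j}{1-b_j}\bigg|,\quad i\geq k+1.$$

\item
Omitting the conditions on the moduli of the $b_i$ admits new examples. Let the
$b_i\neq1$ be distinct points of the unit circle, let $\ip{\bu_i}\neq0$, and put
$$\bg_i(m)=(m+1)^{-i}\,b_i^m\,\bu_i.$$
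Then \eqref{scale} and \eqref{hyp} hold, with
$\hg_i=\bu_i/[(b_i-1)\ip{\bu_i}]$, although the $|b_i|$ neither decrease nor
tend to zero.

\item
Sidi \cite[Section 3, Remark 8]{S17} notes that his analysis extends to Banach
spaces, with a bounded linear functional in place of $\ip{\cdot\,}$. The same is
true of ours. It uses only the linearity and boundedness of $\ip{\cdot\,}$, so
it is valid in every normed space.
\end{enumerate}

\end{document}
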